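# Exact LIKQ Liftings of Abs-Normal NLPs and MPCCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absolute value slacks remove the inequalities of an abs-normal NLP, but the result is regular only if the original problem satisfies the linear independence kink qualification (LIKQ). We ask whether the weaker interior direction kink qualification (IDKQ) admits some other lifting that satisfies LIKQ and has, for every objective, the same local minimizers and B-stationary points. We prove that such an exact lifting exists if and only if the linearized constraints admit a *kink transport*. Without active kinks this condition is void, so every smooth problem satisfying MFCQ lifts exactly to one satisfying LICQ. With kinks, weak stationarity can always be preserved, whereas C-stationarity can be preserved only if B-stationarity can. We also determine the least number of switching variables for affine problems. Finally, the worst-case dimension of a $C^k$ lifting grows linearly in $k$, and $C^\infty$ liftings need not exist.

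## 1 Introduction

Optimization models built from smooth functions, absolute values, maxima and minima can be written in abs-normal form [3, 4]. The general abs-normal NLP reads

$$
\min_{t,z}\ f(t)\quad\text{s.t.}\quad c_{\mathcal E}(t,|z|)=0,\quad c_{\mathcal I}(t,|z|)\ge0,\quad c_{\mathcal Z}(t,|z|)-z=0. \tag{I-NLP}
$$

Here $z\in\mathbb R^s$ holds the switching variables and $\partial_2c_{\mathcal Z}$ is strictly lower triangular. The constraint functions are of class $C^d$ on an open domain, with $2\le d\le\infty$. Let

$$
L:=\{(u,v)\in\mathbb R^2: 0\le u\perp v\ge0\}.
$$

Substituting $z=u-v$ and $|z|=u+v$ with $(u_i,v_i)\in L$ gives the *counterpart MPCC*. We work in its variables $y=(t,u,v)$ and denote its feasible set by $\mathcal F$.

Hegerhorst-Schultchen, Kirches and Steinbach [6] identify LIKQ with MPCC-LICQ and IDKQ with MPCC-MFCQ. They also study the replacement of $c_{\mathcal I}\ge0$ by $c_{\mathcal I}=|w|$, which preserves LIKQ but not IDKQ. Since the two qualifications coincide in the absence of inequalities, any equality reformulation that preserves IDKQ must upgrade it to LIKQ. This suggests a question.

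*Is the loss of regularity a defect of this particular slack? Which problems satisfying IDKQ can be lifted to problems satisfying LIKQ without creating spurious local minimizers or stationary points?*

### Literature

The absolute value slack, attributed to Griewank in [6], is used in [7] to derive optimality conditions. Under LIKQ it is an exact lifting in our sense. The restrictiveness of LIKQ is studied in [2].

O. Stein [12] lifts an MPCC to a smooth NLP by parametrizing $L$ with a smooth curve, at the price of degenerate optimality conditions. Hatz, Leyffer, Schlöder and Bock [5] use a specific lifting to restore MPCC-LICQ for certain bilevel programs.

Levin, Kileel and Boumal [8] study parametrizations by smooth manifolds for all objectives at once, and we adopt their viewpoint. They show that preservation of local minimizers amounts to openness. They also show that stationary points can be preserved only where the tangent cone is a linear space. Li and Fukuda [9] find an obstruction to LICQ that applies to all $C^2$ slack maps for the exponential cone.

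In contrast to [8, 9, 12], our lifted problems may have kinks, so corners of $\mathcal F$ are no longer an obstruction by themselves. For a polyhedral cone, the Minkowski–Weyl theorem provides an exact parametrization by an orthant. We know of no corresponding result for nonlinear constraints under MFCQ or IDKQ.

### Contributions

We characterize the existence of exact LIKQ liftings under IDKQ (Theorem 4.2). The criterion involves only the original constraints and their first derivatives. It is already necessary if kink stationary points are merely required to project to C-stationary points.

As a consequence, we obtain a nonlinear Minkowski–Weyl theorem under MFCQ alone, with no constant rank, convexity or semialgebraicity assumption (Corollary 4.4). Under IDKQ, weak stationarity can always be preserved (Corollary 4.5). However, one kink and three affine inequalities suffice to exclude every exact lifting (Example 4.7). Theorems 5.1 and 5.3 give matching upper and lower bounds on the size of liftings.

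### Structure

Section 2 introduces liftings and the kink transport condition. Section 3 constructs an exact lifting from a kink transport. Section 4 proves the converse and draws consequences. Section 5 treats the size of liftings, and Section 6 concludes.

## 2 Liftings of Abs-Normal NLPs

In this section we fix local coordinates and define the objects to be compared. Inequalities between vectors and scalars are meant componentwise. We will use that $L^b\subset\mathbb R^{2b}$ is homeomorphic to $\mathbb R^b$ and has convex hull $\mathbb R_+^{2b}$.

### 2.1 Kink Qualifications and Local Coordinates

Fix $y^*\in\mathcal F$ with active switching set $\alpha=\{i:u_i^*=v_i^*=0\}$. Put $a=|\alpha|$ and $\zeta(y)=(u_i,v_i)_{i\in\alpha}$. Let $c(y)$ collect the $m$ inequalities active at $y^*$. Let $e(y)$ collect $c_{\mathcal E}(t,u+v)$, $c_{\mathcal Z}(t,u+v)-(u-v)$, the $v_i$ with $u_i^*>0$, and the $u_i$ with $v_i^*>0$. Near $y^*$,

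$$
\mathcal F=\{y: e(y)=0,\ \zeta(y)\in L^a,\ c(y)\ge0\}.
$$

We use the kink qualifications in their MPCC form [6, Theorems 4.1 and 4.2].

**Definition 2.1 (Kink Qualifications).** *LIKQ* holds at $y^*$ if $(e,\zeta,c)'(y^*)$ has full row rank. *IDKQ* holds at $y^*$ if $(e,\zeta)'(y^*)$ has full row rank and its kernel contains a vector on which $c'(y^*)$ is strictly positive.

An *objective* is any $C^1$ function of $y$. We write $T(y)$ for the Bouligand tangent cone of $\mathcal F$, and $T_L(\zeta)$ for that of $L^a$.

**Definition 2.2 (Stationarity, see [6, 11]).** The point $y^*$ is *B-stationary* if $f'(y^*)$ is nonnegative on $T(y^*)$. It is *weakly stationary* if there are multipliers with

$$
f'(y^*)=\lambda^Te'(y^*)+\nu^Tc'(y^*)+\mu^T\zeta',\qquad \nu\ge0,\qquad \mu=(\mu_i^u,\mu_i^v)_{i\in\alpha}.
$$

It is *C-stationary* if they can be chosen with $\mu_i^u\mu_i^v\ge0$ for all $i$. It is *kink stationary* (S-stationary) if they can be chosen with $\mu\ge0$.

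**Lemma 2.3 (Local Coordinates).** *Let IDKQ hold at $y^*$. There is an affine map $x=x(y)\in\mathbb R^n$ such that $(x,\zeta)$ are $C^d$ coordinates on $\{e=0\}$, centered at $y^*$. In these coordinates, near the origin,*

$$
\mathcal F=\{(x,\zeta)\in\mathbb R^n\times L^a: g(x,\zeta)\ge0\}, \tag{2.1}
$$

*where $g(0)=0$ and $\partial_xg(0)q_0>0$ for some $q_0\in\mathbb R^n$. Moreover,*

$$
T(y^*)=\{(\xi,\delta)\in\mathbb R^n\times L^a: g'(0)(\xi,\delta)\ge0\}. \tag{2.2}
$$

*Proof.* Complete $(e,\zeta)$ by affine functions to a local diffeomorphism, and let $g$ represent $c$. In (2.2), the inclusion "$\subseteq$" follows by differentiation. Conversely, if $(\xi,\delta)$ belongs to the right-hand side, then $(\xi+\varepsilon q_0,\delta)$ is a feasible direction for every $\varepsilon>0$. ∎

The lemma also holds for $C^1$ data. In particular, a system without inequalities that satisfies LIKQ is locally of the form $\mathbb R^N\times L^b$. For such a system, kink stationarity and B-stationarity coincide.

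### 2.2 Exact Liftings

**Definition 2.4 (LIKQ Lifting).** An *LIKQ lifting of class $C^k$*, $k\ge1$, consists of

- an abs-normal constraint system with $C^k$ data and no inequalities that satisfies LIKQ on its whole feasible set $\bar{\mathcal F}$, again taken in MPCC variables;
- a $C^k$ map $\Psi$, defined near $\bar{\mathcal F}$, with $\Psi(\bar{\mathcal F})\subseteq\mathcal F$.

It is a lifting *at $y^*$* if $y^*\in\Psi(\bar{\mathcal F})$, and it is *global* if $\Psi(\bar{\mathcal F})=\mathcal F$. Its *dimension* is the dimension $N+b$ of the topological manifold $\bar{\mathcal F}$.

The lifting *preserves local minimizers* if, for every objective $f$ and every $\bar y\in\bar{\mathcal F}$,

$$
\bar y\text{ is a local minimizer of }f\circ\Psi\iff\Psi(\bar y)\text{ is a local minimizer of }f.
$$

It is *exact* if, in addition, for all such $f$ and $\bar y$,

$$
\bar y\text{ is kink stationary for }f\circ\Psi\iff\Psi(\bar y)\text{ is B-stationary for }f.
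$$

The next lemma adapts [8, Theorems 2.3 and 2.4]. Tangent cones of $\bar{\mathcal F}$ are denoted by $\bar T$.

**Lemma 2.5.** *An LIKQ lifting preserves local minimizers if and only if $\Psi\colon\bar{\mathcal F}\to\mathcal F$ is open. It is exact if and only if, in addition,*

$$
\operatorname{conv}\bigl(\Psi'(\bar y)\bar T(\bar y)\bigr)=\operatorname{conv}T(\Psi(\bar y))\qquad\text{for all }\bar y\in\bar{\mathcal F}. \tag{2.3}
$$

*Proof.* A continuous open map preserves local minimizers. Conversely, let $V$ be a compact neighborhood of $\bar y$ whose image is not a neighborhood of $\Psi(\bar y)$ in $\mathcal F$. Choose a smooth $f\le0$ with zero set $\Psi(V)$. Then $\bar y$ is a local minimizer and $\Psi(\bar y)$ is not.

We always have $\Psi'(\bar y)\bar T(\bar y)\subseteq T(\Psi(\bar y))$. The left-hand side of (2.3) is polyhedral, hence closed. The second claim therefore follows by separation with linear objectives. ∎

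**Remark 2.6.** Under LIKQ, the slack reformulation locally replaces factors $\mathbb R_+$ by $L$ through $(u,v)\mapsto u+v$. This map is open and sends tangent cones onto tangent cones. Hence the slack reformulation is exact, and excluding inequalities from Definition 2.4 loses no generality.

Any $C^k$ map on an open box around $0\in\mathbb R^N\times\mathbb R^{2b}$ that sends the points of $\mathbb R^N\times L^b$ into $\mathcal F$ defines an LIKQ lifting. Its only constraints are $b$ switching equations $w-\bar z=0$.

### 2.3 The Kink Transport Condition

Our criterion asks for a continuous rule by which the other variables follow a change of the active switching variables. The rule must be linear in that change and feasible up to a quadratic error.

**Definition 2.7 (Kink Transport Condition).** The *kink transport condition (KTC)* holds at $y^*$ if there are a neighborhood $U$ of $y^*$ in $\mathcal F$, a continuous matrix function $H$ on $U$ with $2a$ columns, and a constant $C$ such that

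$$
e'(y)H(y)=0,\qquad \zeta'H(y)=I,
$$
$$
c(y)+c'(y)H(y)\bigl(\eta-\zeta(y)\bigr)\ge-C\|\eta-\zeta(y)\|^2
$$

for all $y\in U$ and $\eta\in L^a$.

KTC holds trivially if $a=0$. It also holds under LIKQ, where one can arrange $c'H=0$. In the coordinates of Lemma 2.3 we have $H\delta=(h\delta,\delta)$ with $h(y)\in\mathbb R^{n\times2a}$. At $y=(x,\zeta)$, the condition then reads

$$
g(y)+D(y)(\eta-\zeta)\ge-C\|\eta-\zeta\|^2,\qquad D:=\partial_xg\,h+\partial_\zeta g. \tag{2.4}
$$

We define

$$
K(y):=\{\xi\in\mathbb R^n:\partial_xg_j(y)\xi\ge0\text{ whenever }g_j(y)=0\}.
$$

**Lemma 2.8 (Splitting of Tangent Cones).** *Let IDKQ and KTC hold at $y^*$. For $y=(x,\zeta)\in\mathcal F$ near $y^*$,*

$$
T(y)\subseteq\{(\xi+h(y)\delta,\delta):\xi\in K(y),\ \delta\in T_L(\zeta)\},
$$

*with equality at $y^*$.*

*Proof.* Let $y_l=y+\varepsilon_l(\xi_l,\delta_l)\in\mathcal F$ with $\varepsilon_l\downarrow0$ and $(\xi_l,\delta_l)\to(\xi,\delta)$. Then $\delta\in T_L(\zeta)$. Applying (2.4) at $y_l$ with $\eta=\zeta$ gives

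$$
g(y_l)-\varepsilon_lD(y_l)\delta_l\ge-C\varepsilon_l^2\|\delta_l\|^2.
$$

Take a component $j$ that is active at $y$, divide by $\varepsilon_l$, and use the continuity of $h$. This yields $\partial_xg_j(y)(\xi-h(y)\delta)\ge0$, which proves the inclusion.

At $y^*$, scaling $\eta$ in (2.4) gives $D(y^*)\eta\ge0$ on $L^a$. Equality now follows from (2.2). ∎

## 3 Construction of Exact Liftings

In this section we assume IDKQ and KTC at $y^*=0$ and work in the coordinates (2.1). Choose an open ball $W$ around the origin on which (2.1) is valid and $g$ has bounded derivatives up to order two. After scaling $q_0$ and shrinking $W$, there is a bounded open ball $B$ around $q_0$ with

$$
\partial_xg(y)q\ge1\qquad(y\in W,\ q\in B). \tag{3.1}
$$

Let $Y\subset W$ be a compact neighborhood of $0$ in $\mathcal F$ on which (2.4) and Lemma 2.8 hold.

### 3.1 Continuous Generators

The cones $K(y)$ vary discontinuously. Nevertheless, they are generated by finitely many continuous vector fields.

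**Definition 3.1 (Generating Field).** Let $\Omega\subseteq\mathbb R^r$ be a product of copies of $\mathbb R$, $\mathbb R_+$ and $L$. A continuous map $X\colon Y\to\mathbb R^{n\times r}$ is a *generating field* for $\Omega$ if there is a constant $C_0$ such that

$$
\operatorname{conv}(X(y)\Omega)=K(y),\qquad \partial_xg(y)X(y)w\ge-C_0\|w\|\,g(y) \tag{3.2}
$$

for all $y\in Y$ and $w\in\Omega$.

**Lemma 3.2.** *For some even $r\le\binom{m+2n}{n}+1$, there is a map $X$ that is a generating field for both $\mathbb R_+^r$ and $L^{r/2}$.*

*Proof.* Consider the polytopes

$$
Q(y):=\{\xi\in[-1,1]^n:g(y)+\partial_xg(y)\xi\ge0\}.
$$

Each contains $0$ and has conical hull $K(y)$. A small positive multiple of $q_0$ satisfies all $m+2n$ defining inequalities strictly. Hence $Q$ is continuous in the Hausdorff metric, and the Euclidean projection $P_{Q(y)}(\xi)$ is jointly continuous in $(y,\xi)$.

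For each choice $\mathcal B$ of $n$ defining inequalities, let $\Delta_{\mathcal B}(y)$ be the determinant of their coefficient matrix. Where it is nonzero, let $\xi_{\mathcal B}(y)$ solve the corresponding equations, and set

$$
X_{\mathcal B}(y):=\min\{1,|\Delta_{\mathcal B}(y)|\}\,P_{Q(y)}(\xi_{\mathcal B}(y)).
$$

Elsewhere set $X_{\mathcal B}(y):=0$. These fields are continuous because the polytopes are uniformly bounded. They take values in $Q(y)$, and every vertex of $Q(y)$ has a positive multiple among them.

Use them as the columns of $X$, adding a zero column if necessary. The columns generate $K(y)$, and $\partial_xg\,Xw\ge-\|w\|_1\,g$ for $w\ge0$. ∎

### 3.2 Smooth Parametrization of Continuous Data

The fields $h$ and $X$ are only continuous. We make them smooth by parametrizing their graph over a fractal set. This device goes back to Whitney [14], and the curve in the proof is a snowflake embedding in the manner of Assouad [1].

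**Lemma 3.3.** *Let $\Gamma\subset\mathbb R^M$ be nonempty and compact, let $1\le k<\infty$, and put $N=6(k+1)M$. There are a compact set $S\subset\mathbb R^N$ and $C^k$ maps $\tau\colon\mathbb R^N\to\mathbb R^M$ and $\rho\colon\mathbb R^N\to[0,\infty)$ such that $\tau|_S$ is a homeomorphism onto $\Gamma$ and*

$$
\rho^{-1}(0)=S,\qquad \operatorname{dist}(\tau(p),\Gamma)\le\rho(p)\quad\text{for all }p.
$$

*Proof.* After a similarity, $\Gamma\subseteq[0,\frac12]^M$. Put $J=3(k+1)\ge6$ and define a continuous curve $\omega\colon[0,\frac12]\to\mathbb C^J$ by

$$
\omega_j(\gamma):=\sum_{l\ge0}8^{-l}\exp\bigl(2\pi\mathrm i\,2^{j+Jl}\gamma\bigr),\qquad j=0,\dots,J-1.
$$

Given $\gamma\ne\gamma'$, choose $j$ and $l$ with $\frac14<2^{j+Jl}|\gamma-\gamma'|\le\frac12$. In $\omega_j(\gamma)-\omega_j(\gamma')$, term $l$ has modulus at least $\sqrt2\cdot8^{-l}$. The later terms contribute at most $\frac27\,8^{-l}$. The earlier terms contribute at most $\pi8^{-l}\sum_{i\ge1}(8/2^J)^i\le\frac\pi7\,8^{-l}$. Thus $\|\omega(\gamma)-\omega(\gamma')\|\ge\frac12\,8^{-l}$, and

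$$
|\gamma-\gamma'|\le2^{-Jl}=(8^{-l})^{k+1}\le\bigl(2\|\omega(\gamma)-\omega(\gamma')\|\bigr)^{k+1}.
$$

Apply $\omega$ to each coordinate of $\Gamma$. This gives a homeomorphism onto a compact set $S\subset\mathbb R^N$ whose inverse satisfies $\|\tau(p)-\tau(p')\|\le C\|p-p'\|^{k+1}$.

By Whitney's extension theorem [13, Ch. VI, Theorem 4], a map with this property extends to a $C^k$ map on $\mathbb R^N$ whose derivatives of orders $1,\dots,k$ vanish on $S$ and whose $k$-th derivatives are Lipschitz. Taylor's formula at a nearest point of $S$ then gives

$$
\operatorname{dist}(\tau(p),\Gamma)\le C'\operatorname{dist}(p,S)^{k+1}.
$$

The regularized distance $\Delta$ of [13, Ch. VI, Theorem 2] is comparable to $\operatorname{dist}(\cdot,S)$ and smooth off $S$. Its derivatives of order $j$ are $O(\operatorname{dist}(\cdot,S)^{1-j})$. Hence $\Delta^{k+1}$ is of class $C^k$, and a sufficiently large multiple of it serves as $\rho$. ∎

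### 3.3 The Lifting Map

**Theorem 3.4 (Construction).** *Let $X$ be a generating field for $\Omega$, and let $1\le k\le d$ be finite. There is a $C^k$ map $\Psi$ from a relatively open subset of $\mathbb R^N\times\mathbb R^n\times L^a\times\Omega$ to $\mathcal F$ that is open, satisfies (2.3), and maps a point $(p^*,q_0,0,0)$ to $y^*$. Here $N=6(k+1)(n+2a+2an+rn)$.*

*Proof.* Apply Lemma 3.3 to

$$
\Gamma:=\{(y,h(y),X(y)):y\in Y\}.
$$

Write $\tau(p)=(x_p,\zeta_p,h_p,X_p)$, and let $p^*\in S$ correspond to $y=0$. For $q\in B$, $\eta\in L^a$ and $w\in\Omega$, define

$$
\tilde x:=x_p+h_p(\eta-\zeta_p)+X_pw,\qquad
\theta:=\rho(p)+\|\eta-\zeta_p\|^2+\|w\|^2,
$$

$$
\Psi(p,q,\eta,w):=(\tilde x+\kappa\theta q,\ \eta). \tag{3.3}
$$

The constant $\kappa>0$ is chosen below. We restrict $\Psi$ to a sufficiently small neighborhood of $(p^*,q_0,0,0)$. In particular, we assume that $\rho(p)\le1$, $C_0\|w\|\le1$ and $(\tilde x,\eta)\in W$. We also assume that every $p\in S$ that occurs corresponds to an interior point of $Y$ relative to $\mathcal F$.

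*Feasibility.* Choose $y=(x,\zeta)\in Y$ such that $(y,h(y),X(y))$ is within $\rho(p)$ of $\tau(p)$, and put $\delta=\eta-\zeta$. Then

$$
\|\delta\|^2\le2\theta,\qquad \tilde x=x+h(y)\delta+X(y)w+O(\rho(p)).
$$

All constants here are uniform and independent of $\kappa$. Taylor's formula at $y$ and (3.2) give

$$
\begin{aligned}
g(\tilde x,\eta)&=g(y)+D(y)\delta+\partial_xg(y)X(y)w+O(\theta)\\
&\ge(1-C_0\|w\|)\bigl(g(y)+D(y)\delta\bigr)+C_0\|w\|D(y)\delta-O(\theta).
\end{aligned}
$$

By (2.4) and $\|w\|\|\delta\|\le2\theta$, we obtain $g(\tilde x,\eta)\ge-C_1\theta$ for some constant $C_1\ge0$. Set $\kappa=C_1+1$, and shrink the domain so that the values of $\Psi$ lie in $W$. Integrating (3.1) along the segment from $(\tilde x,\eta)$ to $\Psi$ yields

$$
g(\Psi)\ge-C_1\theta+\kappa\theta=\theta\ge0.
$$

Thus $\Psi$ maps into $\mathcal F$. It remains to check openness and the inclusion "$\supseteq$" in (2.3) at every point.

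*Points with $\theta>0$.* Fix $p$ and $w$. The map $(q,\eta)\mapsto\Psi$ leaves $\eta$ unchanged and has the invertible Jacobian

$$
\begin{bmatrix}\kappa\theta I&*\\0&I\end{bmatrix}.
$$

It is therefore a local diffeomorphism that preserves $\mathbb R^n\times L^a$. It sends neighborhoods in this set onto neighborhoods, and tangent cones onto tangent cones. Since $\mathcal F\subseteq\mathbb R^n\times L^a$, both properties follow.

*Points with $\theta=0$.* Here $p\in S$, $\eta=\zeta_p$ and $w=0$, and the value of $\Psi$ is $y=(x_p,\zeta_p)$. For $y'\in Y$, let $p(y')\in S$ be the preimage of $(y',h(y'),X(y'))$. Then

$$
y'\mapsto(p(y'),q,\zeta(y'),0)
$$

is a continuous right inverse of $\Psi$ near $y$, and it passes through the given point. This proves openness.

The function $\theta$ is nonnegative on the whole ambient space, so its derivative vanishes at the given point. Consequently $\Psi'$ maps the tangent vector $(0,0,\delta,w')$, where $\delta\in T_L(\zeta_p)$ and $w'\in\Omega$, to

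$$
(h(y)\delta+X(y)w',\ \delta).
$$

By (3.2) and Lemma 2.8, the convex hull of these vectors contains $T(y)$. ∎

## 4 Kink Transport and Exact Liftings

In this section we show that KTC is also necessary. We then discuss consequences and examples.

### 4.1 Equivalence of the Conditions

We first show that a lifting must reproduce the active kinks of the original problem.

**Lemma 4.1 (Rigidity of Kinks).** *Consider an LIKQ lifting of class $C^k$ with $\Psi(\bar y^*)=y^*$. Suppose that $\bar y^*$ is not kink stationary for any objective $\mu^T\zeta$ in which some pair $(\mu_i^u,\mu_i^v)$ equals $\pm(1,-1)$. Then $\bar{\mathcal F}$ has $C^k$ coordinates*

$$
(p,\eta,\tilde\eta)\in\mathbb R^N\times L^a\times L^{b-a},
$$

*centered at $\bar y^*$, in which $\zeta\circ\Psi=\eta$.*

*Proof.* Start with coordinates $\mathbb R^N\times L^b$ from Lemma 2.3. Call the $2b$ coordinate unit vectors in $L^b$ *legs*. For $i\in\alpha$, let $U_i$ and $V_i$ be the derivatives at $0$ of $u_i\circ\Psi$ and $v_i\circ\Psi$. The pair $(U_i,V_i)$ maps $\mathbb R^N\times L^b$ into $L$. Hence both forms vanish on $\mathbb R^N$ and are nonnegative on all legs.

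If $U_i=0$, then $\bar y^*$ is kink stationary for $v_i-u_i$, which is excluded. Likewise $V_i\ne0$. Take any legs $\ell,\ell'$ with $U_i\ell>0$ and $V_i\ell'>0$. Both forms are positive at $\ell+\ell'$, so $\ell+\ell'\notin L^b$. Thus $\ell$ and $\ell'$ are the two different legs of one factor $L$. In particular, each determines the other. It follows that $U_i$ and $V_i$ are positive multiples of the two coordinates of this factor.

Different indices $i,i'$ use different factors. Otherwise $U_i=\beta U_{i'}$ or $U_i=\beta V_{i'}$ for some $\beta>0$. The objective $\beta u_{i'}-u_i+v_i$, respectively $\beta v_{i'}-u_i+v_i$, would then have lifted derivative $V_i$. This would make $\bar y^*$ kink stationary.

After reordering factors and legs, the map

$$
G(p,\eta,\tilde\eta):=\bigl(p,\ \zeta(\Psi(p,\eta,\tilde\eta)),\ \tilde\eta\bigr)
$$

has a positive diagonal Jacobian at $0$. It is a local $C^k$ diffeomorphism of $\mathbb R^{N+2b}$ that fixes $0$ and maps $\mathbb R^N\times L^b$ into itself. This set is homeomorphic to $\mathbb R^{N+b}$. By invariance of domain, $G$ maps small relative neighborhoods of $0$ onto relative neighborhoods of $0$. Hence $G$ provides the required coordinates. ∎

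**Theorem 4.2 (Exact Lifting $\iff$ KTC).** *Let IDKQ hold at $y^*$, and let $2\le k\le d$ be finite. The following statements are equivalent.*

1. *There is an exact LIKQ lifting of class $C^k$ at $y^*$.*
2. *There is an LIKQ lifting of class $C^2$ at $y^*$ that preserves local minimizers and, for every objective, maps kink stationary points to C-stationary points.*
3. *KTC holds at $y^*$.*

*Proof.* (3) ⇒ (1). Combine Lemma 3.2, Theorem 3.4 with $\Omega=L^{r/2}$, and Lemma 2.5.

(1) ⇒ (2). IDKQ persists near $y^*$, and we restrict the lifting so that IDKQ holds on its image. By (2.2), at a B-stationary point the origin minimizes the linearized MPCC, which satisfies MPCC-MFCQ. Local minimizers under MPCC-MFCQ are C-stationary [11, Theorem 2], and the two problems have the same multiplier conditions.

(2) ⇒ (3). For an objective $\mu^T\zeta$, weak stationarity at $y^*$ requires $\nu^T\partial_xg(0)=0$. Multiplication by $q_0$ gives $\nu=0$, so the multiplier of $\zeta$ must be $\mu$. Thus $y^*$ is not C-stationary for any of the objectives in Lemma 4.1, and that lemma applies at any preimage of $y^*$.

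Use its coordinates. Choose $\varepsilon>0$ so small that $g(x\circ\Psi,\eta)$ is defined and $C^2$ near the closed box of radius $2\varepsilon$. Let $V$ be the part of $\bar{\mathcal F}$ in the open box of radius $\varepsilon$. For $\bar y=(p,\eta,\tilde\eta)\in V$, put

$$
y:=\Psi(\bar y),\qquad \bar h(\bar y):=\partial_\eta(x\circ\Psi)(\bar y).
$$

The function $\eta'\mapsto g\bigl(x(\Psi(p,\eta',\tilde\eta)),\eta'\bigr)$ is nonnegative for $\eta'\in L^a$ in the larger box. Taylor's formula at $\eta=\zeta(y)$ gives

$$
g(y)+\bigl(\partial_xg(y)\bar h(\bar y)+\partial_\zeta g(y)\bigr)(\eta'-\zeta(y))\ge-C\|\eta'-\zeta(y)\|^2, \tag{4.1}
$$

with $C$ independent of $\bar y$. All other $\eta'\in L^a$ satisfy $\|\eta'-\zeta(y)\|\ge\varepsilon$, so (4.1) holds for them as well after increasing $C$.

It remains to pass from a function of $\bar y$ to a function of $y$. By Lemma 2.5, $\Psi$ is open, so $U:=\Psi(V)$ is an open neighborhood of $y^*$ in $\mathcal F$. The set-valued map

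$$
y\mapsto\{\bar h(\bar y):\bar y\in V,\ \Psi(\bar y)=y\}
$$

is lower semicontinuous on $U$. Indeed, its values meet an open set $O$ precisely on the open set $\Psi(\bar h^{-1}(O))$. Taking closed convex hulls preserves lower semicontinuity.

By Michael's theorem [10, Theorem 3.2″], a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Euclidean space has a continuous selection $h$. For fixed $y$, the inequalities (4.1) define a closed convex set of matrices. Hence $h$ satisfies (2.4). ∎

### 4.2 Global Liftings

In this paragraph $2\le k\le d$ is finite.

**Corollary 4.3.** *Let IDKQ hold on $\mathcal F$. A global exact LIKQ lifting of class $C^k$ exists if and only if KTC holds at every feasible point. Its dimension can be taken to be $O(k)$, with a constant depending only on the numbers of variables and constraints.*

*Proof.* Necessity follows from Theorem 4.2. Conversely, restrict each local lifting from Theorem 3.4 to a box. Their images are open, and countably many of them cover $\mathcal F$. Their dimensions are uniformly $O(k)$. After adding free and switching variables that $\Psi$ ignores, and after rescaling, all boxes are equal. Translate them apart along one free variable and take their union. ∎

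**Corollary 4.4 (MFCQ Lifts to LICQ).** *Let $\mathcal F$ be the feasible set of a $C^k$ NLP that satisfies MFCQ at every feasible point. Then there are a relatively open set $\mathcal M\subseteq\mathbb R^N\times\mathbb R_+^r$ and a $C^k$ surjection $\Psi\colon\mathcal M\to\mathcal F$ with the following property. For every objective $f$, a point $\bar y$ is a local minimizer, respectively a KKT point, of $f\circ\Psi$ on $\mathcal M$ if and only if $\Psi(\bar y)$ is one of $f$ on $\mathcal F$.*

*Proof.* Here $a=0$, so KTC holds. Apply Theorem 3.4 with $\Omega=\mathbb R_+^r$, and combine the local maps as in Corollary 4.3. The proof of Lemma 2.5 applies unchanged. In both problems the KKT points are the B-stationary points. ∎

Combining this with the substitution idea of O. Stein [12] gives a result that needs no KTC. By Theorem 4.2 and Example 4.7 below, its conclusion cannot be improved to C-stationarity.

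**Corollary 4.5 (Weak Stationarity).** *Let IDKQ hold on $\mathcal F$. There is a global LIKQ lifting of class $C^k$ that preserves local minimizers and whose kink stationary points are, for every objective, exactly the preimages of the weakly stationary points.*

*Proof.* Substitute

$$
(u_i,v_i)=\bigl(\max(w_i,0)^{k+1},\ \max(-w_i,0)^{k+1}\bigr).
$$

This is a $C^k$ homeomorphism $\mathbb R^s\to L^s$. The range of its derivative consists of all variations that leave the vanishing components of $(u,v)$ at zero. Hence IDKQ becomes MFCQ for the resulting smooth NLP, and weak stationarity becomes the KKT condition. Apply Corollary 4.3 to this NLP and compose the two maps. ∎

### 4.3 Examples

**Example 4.6 (KTC is weaker than LIKQ).** Example 2.6 of [6], which originates in [11], has the constraints

$$
t_1+t_2=|z|,\qquad z=t_1-t_2,\qquad 4t_1\ge t_3,\qquad 4t_2\ge t_3.
$$

At the origin IDKQ holds and LIKQ fails. The origin minimizes $t_1+t_2-t_3$ without being kink stationary.

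Here $(u,v)=(t_1,t_2)$, and we take $x=t_3$. With $h=0$, the left-hand side of (2.4) is $(4\eta^u-x,\ 4\eta^v-x)$. It is nonnegative because $x\le0$ on $\mathcal F$. So an exact lifting exists, although the slack reformulation violates LIKQ.

**Example 4.7 (IDKQ does not suffice).** Consider

$$
t_1+t_2=|z|,\qquad z=t_1-t_2,\qquad t_4\ge t_3,\qquad t_4\ge-t_3,\qquad t_4\ge t_1.
$$

Again $(u,v)=(t_1,t_2)$, and IDKQ holds everywhere with direction $(0,0,0,1)$. The origin is not C-stationary for either of the objectives $\pm(t_1-t_2)$. Nevertheless, in every $C^1$ LIKQ lifting that preserves local minimizers, every preimage of the origin is kink stationary for one of them.

Suppose this fails at $\bar y^*$. Then Lemma 4.1 gives coordinates with $t_1\circ\Psi=\eta^u$ on $\bar{\mathcal F}$. By openness, every neighborhood of $\bar y^*$ contains preimages of both points $t=(\varepsilon,0,\pm\varepsilon,\varepsilon)$ for small $\varepsilon>0$. At these preimages $\eta^u>0$, so $\partial\Psi/\partial\eta^u$ and its negative are both tangent to $\mathcal F$. The two active inequalities force its $t$-component to be $(1,0,\pm1,1)$. This contradicts the continuity of $\Psi'$ at $\bar y^*$.

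**Example 4.8 (KTC is not a pointwise condition).** Consider

$$
z=t_1,\qquad t_3\ge t_1-t_2^2,\qquad t_3\ge t_2^2-t_1.
$$

IDKQ holds everywhere, and LIKQ holds except at the origin. The tangent cone at the origin is that of the LIKQ system $z=t_1$, $t_3\ge|z|$. Thus no single tangent cone reveals an obstruction.

At $t=(\varepsilon^2,\varepsilon,0)$, however, both inequalities are active and $u$ can vary in both directions. Therefore (2.4) forces the first column of $D$ to vanish. The $t_2$-entry of the first column of $h$ must then be $1/(2\varepsilon)$. Hence KTC fails at the origin.

## 5 Size of Exact Liftings

In this section we show that two features of our construction are unavoidable: the large number of switching variables, and the growth of the dimension with $k$.

### 5.1 Number of Switching Variables

**Theorem 5.1 (Affine Problems).** *Let the constraint functions be affine, let IDKQ hold at $y^*$, and let $2\le k<\infty$. Put $K=K(y^*)$, and let $R$ be the number of extreme rays of $K$ modulo its lineality space. An exact LIKQ lifting of class $C^k$ at $y^*$ exists if and only if there is a matrix $h$ such that, near $y^*$,*

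$$
\mathcal F=\{(\xi+h\zeta,\zeta):\xi\in K,\ \zeta\in L^a\}. \tag{5.1}
$$

*In that case the least number of switching variables of such a lifting is $a+\lceil R/2\rceil$.*

*Proof.* The function $g$ is linear, so $\mathcal F$ agrees with $T(y^*)$ near the origin. By Lemma 2.8, KTC implies (5.1). Conversely, (5.1) extends by homogeneity to the whole cone (2.2), and then the constant matrix $h$ satisfies (2.4) with $C=0$. Theorem 4.2 gives the first claim.

The cone $\operatorname{conv}T(y^*)$ is linearly isomorphic to $K\times\mathbb R_+^{2a}$. It has $R+2a$ extreme rays modulo its lineality space. If $b$ switching variables are active at a preimage of $y^*$, then (2.3) represents it as a subspace plus a cone with $2b$ generators. Hence $2b\ge R+2a$.

For the upper bound, a shear reduces (5.1) to $K\times L^a$. Writing $A=\partial_xg$, we may describe this set by $g(x,\zeta)=Ax$ and take $h=0$. We construct a generating field for $\Omega=L^{\lceil R/2\rceil}\times\mathbb R^{r_0}$.

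The columns for the first factor are constant representatives of the $R$ rays, with a zero column if $R$ is odd. The columns for the second factor are

$$
\Bigl(\prod_{j\notin\mathcal J}A_jx\Bigr)\xi,
$$

where $\mathcal J$ runs through the subsets of $\{1,\dots,m\}$ and $\xi$ through a basis of $\ker A_{\mathcal J}$. Applying $A_j$ to such a column gives either zero or a bounded multiple of $A_jx$. This proves the inequality in (3.2).

At a point with active set $\mathcal A$, only sets $\mathcal J\supseteq\mathcal A$ give nonzero columns, and these span $\ker A_{\mathcal A}$. Since $K(y)=K+\ker A_{\mathcal A}$, the equality in (3.2) holds as well. Theorem 3.4 now gives an exact lifting with $a+\lceil R/2\rceil$ switching variables. ∎

**Example 5.2 (Exponentially many kinks).** The $2n$ inequalities $t_0\ge\pm t_i$, $i=1,\dots,n$, satisfy MFCQ and define a pointed cone with $2^n$ extreme rays. The slack reformulation uses $2n$ switching variables. The least number for an exact LIKQ lifting at the origin is $2^{n-1}$.

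### 5.2 Dimension and Smoothness

We use Yomdin's quantitative Sard theorem [15] in the following form. If a real function is $C^k$ near a closed ball in $\mathbb R^l$, then its critical values on that ball form a set of upper box dimension at most $l/k$.

**Theorem 5.3 (Linear Growth of the Dimension).** *There are two $C^\infty$ inequalities in $\mathbb R^2$, satisfying MFCQ everywhere, such that every LIKQ lifting of class $C^k$ at the origin that preserves local minimizers has dimension at least $k$. Thus the order $O(k)$ in Corollary 4.3 is optimal, and exact liftings of class $C^\infty$ need not exist.*

*Proof.* Define the $C^\infty$ function

$$
\varphi(t_1):=\begin{cases}\exp\bigl(-\exp(2/t_1)\bigr)\,\sin\bigl(\pi\exp(1/t_1)\bigr),&t_1>0,\\0,&t_1\le0.\end{cases}
$$

The constraints $t_2\ge\pm\varphi(t_1)$ satisfy MFCQ with direction $(0,1)$. The numbers $\gamma_j=1/\log j$, $j\ge2$, are simple zeros of $\varphi$. Hence the tangent cone at $(\gamma_j,0)$ contains no line.

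Take coordinates $\mathbb R^N\times L^b$ at a preimage of the origin, and fix a small closed ball in them. By openness, $(\gamma_j,0)$ has a feasible preimage $\bar y_j$ in this ball for all large $j$. Let $E_j$ be the span of $\mathbb R^N$ and of those legs along which $\bar y_j$ has a positive coordinate. Then

$$
\bar y_j\in E_j\subseteq\bar T(\bar y_j),\qquad \dim E_j\le N+b.
$$

The subspace $\Psi'(\bar y_j)E_j$ lies in a cone without lines and is therefore zero. So $\gamma_j$ is a critical value of the restriction of $t_1\circ\Psi$ to $E_j$. At most $3^b$ different subspaces occur. By Yomdin's theorem, $\{\gamma_j\}$ has upper box dimension at most $(N+b)/k$.

On the other hand, $\gamma_2,\dots,\gamma_J$ have mutual distances at least $1/(J\log^2J)$. The set therefore has box dimension $1$, and $N+b\ge k$. ∎

## 6 Conclusions and Outlook

The loss of IDKQ under the slack reformulation has two different causes. Linear dependence among smooth inequalities can always be removed by another lifting. Dependence involving active kinks can be removed exactly when KTC holds. If KTC fails, a $C^2$ LIKQ lifting that preserves local minimizers can still guarantee weak stationarity, but not C-stationarity. By the equivalences in [6], these are equally statements about lifting counterpart MPCCs from MPCC-MFCQ to MPCC-LICQ.

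Our construction proves existence and is not intended as a numerical method. The global liftings may be disconnected, and we make no claim about second order conditions or approximate stationarity. It would be interesting to characterize the problems that admit a metrically regular exact lifting, for which approximate stationarity would transfer as well.
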